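# Oblique Projections That Adapt to the Seminorm of Each Constraint for Convex Feasibility Problems in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Component averaging methods attach a weight to each nonzero entry of the generalized Jacobian of a convex feasibility problem. For problems posed in $[-1,1]^n$, we give a parameter-free rule that adjusts these weights during a Douglas–Rachford iteration. Suppose that the problem is consistent and that there are $N$ weights. With exact oblique projections, the $k$-th approximation is within $4\log_2(10N)/k$ of every set in the maximum norm. With subgradient projections, each violation decreases at a rate set by the Hölder smoothness of that constraint in its own seminorm $\|Ax\|_q$, up to logarithmic factors and an additive term of order $(\log N)/k$. The seminorms are unknown to the method, may differ among the constraints, and need not be diagonal. For constraints that are Lipschitz in an arbitrary seminorm, every rate $k^{-\alpha}$ with $\alpha\le 1/2$ that a deterministic first-order method can guarantee for one constraint alone is attained, up to logarithmic factors, inside any consistent system. In the worst case, deterministic local methods cannot improve on the order $(\log N)/k$.

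## 1 Introduction

Given convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, the *convex feasibility problem* (CFP) asks for a point at which none of them is positive. We assume that finite bounds on the variables are known. After scaling, the task is to find a common point of the sets

$$Q_i=\{x\in B\mid f_i(x)\le 0\},\qquad B=[-1,1]^n. \tag{1}$$

The component averaging method of Censor, Gordon and Gordon [4] treats sparse linear systems with one weight $w_{ij}$ for each occurrence of a variable $j$ in a constraint $i$. The weights define diagonal seminorms in which projections are taken. Segal and Censor [21] carried this idea over to nonlinear constraints by projecting onto subgradient half-spaces, whose sparsity pattern may change between iterations. They proved convergence and anticipated an acceleration. They left rates, and the design of further methods with weights $w_{ij}$, to later work.

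We ask how much such weights can achieve. The usual analysis rests on Fejér monotonicity in the Euclidean norm. Its bounds involve the distance to the solution set, which can be $\sqrt n$ even if every constraint involves only two variables. One would prefer each constraint to be governed by its own geometry, whatever the rest of the system looks like. We show that a simple rule for increasing the weights achieves this at a logarithmic price.

Let the CFP be consistent, let $N\le mn$ be the number of weights used, and put $\Lambda=\log_2(10N)$. The approximations $\bar x^k$ of Algorithm 3 have the following properties.

(i) If exact oblique projections onto $Q_i$ are used, then, with no regularity assumption,

$$\operatorname{dist}_\infty(\bar x^k,Q_i)\le 4\Lambda/k$$

(Theorem 7).

(ii) Suppose that only one value and one subgradient of $f_i$ are computed per iteration. Let $f_i$ be Hölder smooth, with exponent $\nu\in[0,1]$ and constant $M$, in a seminorm $\|Ax\|_q$ that is at most one on $B$. Let $L$ be its Lipschitz constant on $B$ in the maximum norm. Then

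$$f_i(\bar x^k)\le 144M\left(\frac{\Lambda}{k}\right)^{\nu+(1+\nu)/\max\{q,2\}}+\frac{4L\Lambda}{k}$$

(Theorem 11). All of $A,q,\nu,M,L$ may depend on $i$, and none is given to the algorithm. For $q\ge2$ the exponent is the optimal one for a single constraint.

(iii) Let $f_i$ be $1$-Lipschitz in an arbitrary seminorm. Suppose that deterministic first-order methods designed for this seminorm can guarantee the error $Mk^{-\alpha}$, for all $k$ and some $0\le\alpha\le1/2$, on a single such inequality. Then the subgradient version of Algorithm 3 guarantees the same error for $f_i$ within the whole system, up to a factor $O(\sqrt\Lambda\,\ln^{2.1}(2k))$ (Theorem 15).

We also prove that $\Lambda/k$ is the best worst-case order for deterministic methods that pass information only through shared variables. On an explicit sparse system, the method of [21] with unrelaxed or underrelaxed steps needs $n/2$ iterations, whatever its weights, for an accuracy that Algorithm 3 reaches in $O(\log^2 n)$. Our estimates extend, with an error term, to inconsistent systems of nonempty sets. We do not claim convergence of the whole sequence $\{\bar x^k\}$, and we report no experiments.

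### 1.1 Adaptive weights and rates: Earlier work

Diagonal weighting of projections is studied in [2, 3, 4, 21]. The underlying iteration here is the Douglas–Rachford method [15] in a product space [19]. Gravel and Elser [9] combined that iteration with a heuristic update of weights attached to constraints.

The closest rate result is due to Sherman [22] and was sharpened by Jambulapati and Tian [11]. It solves linear inequalities on a cube, and more generally box-simplex games, at the rate $O((\log m)/k)$ when the rows have bounded $\ell_1$-norm. We owe to Sherman the idea of measuring progress by a sum of squares whose weights follow the multipliers. Our update and proof do not use his area convexity. For consistent linear systems, (ii) recovers this rate with $\log N$ in place of $\log m$. Statements (i) and (ii) give it also for arbitrary closed convex sets and for smooth nonlinear constraints.

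Universal methods [14, 18], including recent versions for functional constraints or unknown growth [5, 12], adapt to smoothness in a norm chosen beforehand. Our choice of linearization points follows Lan [14]. Coordinate-wise step sizes [6, 24] adapt to the best diagonal norm for one objective. Applied to $\max_i f_i$, they may need $n$ steps even for the constraints $x_j\ge1$. To our knowledge, no earlier method adapts to a different unknown seminorm for each constraint.

To pass from diagonal to general seminorms we use Grothendieck's inequality [13], an argument of Pisier [20], and a theorem of Mendelson and Vershynin [16]. The link between oracle lower bounds and shattering appears in Sridharan's thesis [23].

## 2 Generalized oblique projections in a box

Write $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$. For $G=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_j\ge0$, put $\|x\|_G^2=\langle x,Gx\rangle$ and $S=\{j\mid w_j>0\}$. We need the projections of [2, 21] for subsets of $B$.

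**Definition 1** *A nonempty closed convex set $C\subseteq B$ is compatible with $G$ if the membership in $C$ of a point of $B$ depends only on its components in $S$. For such $C$, and for $r\in\mathbb R^n$ with $|r_j|\le1$ whenever $j\notin S$, let $P_C^G(r)$ be the point $y\in C$ that minimizes $\|y-r\|_G$ and has $y_j=r_j$ for $j\notin S$.*

On the components in $S$ this is an ordinary projection for a weighted inner product. Hence $y=P_C^G(r)$ exists, is unique, and satisfies

$$\sum_{j\in S}w_j(r_j-y_j)(y_j-c_j)\ge0\quad\text{for all }c\in C. \tag{2}$$

**Lemma 2** *Let $C=\{y\in B\mid\langle t,y\rangle\le b\}$ be nonempty, with $t_j=0$ for $j\notin S$. For $r$ as in Definition 1, put*

$$y_j(\sigma)=\begin{cases}\operatorname{clip}(r_j-\sigma t_j/w_j),&j\in S,\\ r_j,&j\notin S.\end{cases}$$

*Then $P_C^G(r)=y(\sigma)$ for the least $\sigma\ge0$ such that $\langle t,y(\sigma)\rangle\le b$.*

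**Proof.** The point $y(\sigma)$ minimizes $\frac12\|y-r\|_G^2+\sigma\langle t,y\rangle$ over $B$. The function $\langle t,y(\sigma)\rangle$ is continuous and nonincreasing, and for large $\sigma$ it equals $\min_{y\in B}\langle t,y\rangle\le b$. Thus the least $\sigma$ exists and satisfies complementary slackness. ■

Finding $\sigma$ is a continuous quadratic knapsack problem, which takes $O(|S|)$ arithmetic operations [1].

## 3 The algorithm

Constraint $i$ keeps a growing index set $S_i$. We call a pair $(i,j)$ *active* if $j\in S_i$. Each active pair carries a weight $w_{ij}$ and a number $v_{ij}$. The diagonal matrix $G_i$ has the entries $w_{ij}$ on $S_i$ and zeros elsewhere. Each constraint is treated throughout either by subgradients or by exact projections, and the two kinds may be mixed in one system.

**Algorithm 3**

**Initialization:** Set $S_i=\emptyset$ and $z^{i,0}=\bar x^0=0$ for all $i$.

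**Iterative step:** For $k=1,2,\dots$, put $\gamma_k=2/(k+1)$ and perform (a)–(d).

(a) *Averaging.* Let

$$x_j^k=\operatorname{clip}\left(\frac{\sum_{i:\,j\in S_i}w_{ij}v_{ij}}{\sum_{i:\,j\in S_i}w_{ij}}\right),\qquad \bar x^k=(1-\gamma_k)\bar x^{k-1}+\gamma_kx^k, \tag{3}$$

with $x_j^k=0$ if $j$ lies in no $S_i$.

(b) *Choice of sets.* If constraint $i$ is treated by subgradients, put $u=(1-\gamma_k)z^{i,k-1}+\gamma_kx^k$, take $t\in\partial f_i(u)$, add the support of $t$ to $S_i$, and let

$$C_i^k=\{y\in B\mid f_i(u)+\langle t,y-u\rangle\le0\}. \tag{4}$$

If it is treated by exact projections, let $C_i^k=Q_i$ and let $S_i$ be the set of variables on which $f_i$ depends. Give every newly active pair the values $w_{ij}=1$ and $v_{ij}=x_j^k$.

(c) *Projection.* For each $i$, put $r_j^i=2x_j^k-v_{ij}$ for $j\in S_i$ and $r_j^i=x_j^k$ otherwise. Compute

$$y^{i,k}=P_{C_i^k}^{G_i}(r^i),\qquad d^{i,k}=y^{i,k}-x^k,\qquad z^{i,k}=(1-\gamma_k)z^{i,k-1}+\gamma_ky^{i,k}.$$

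(d) *Reweighting.* For each active pair, put $\hat v_{ij}=v_{ij}+d_j^{i,k}$ and

$$\theta_{ij}=\max\left\{1+\frac{(d_j^{i,k})^2}{4},\ \frac{|\hat v_{ij}|}{2}\right\}. \tag{5}$$

Replace $w_{ij}$ by $\theta_{ij}w_{ij}$ and $v_{ij}$ by $\hat v_{ij}/\theta_{ij}$.

The set $C_i^k$ contains $Q_i$. If $Q_i$ is nonempty, then $C_i^k$ is compatible with $G_i$ and step (c) is well defined. The points $x^k,\bar x^k,u,y^{i,k},z^{i,k}$ all lie in $B$, and $d^{i,k}$ vanishes outside $S_i$. By induction,

$$|d_j^{i,k}|\le2,\qquad |v_{ij}|\le2,\qquad 1\le\theta_{ij}\le2. \tag{6}$$

The points $u$ and $z^{i,k}$ differ from $\bar x^k$ only on $S_i$, so only those components need to be stored. With subgradients, one iteration therefore costs one evaluation of each function and subgradient, plus $O(m+n+\sum_i|S_i|)$ arithmetic operations.

## 4 Convergence analysis

The following conditions are assumed in all statements about Algorithm 3.

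**(C1)** The functions $f_i$ are convex and each set $Q_i$ in (1) is nonempty.

**(C2)** The number $N\ge1$ bounds the number of pairs that become active. One may always take $N=mn$.

To include inconsistent problems, define

$$\delta=\min_{x\in B}\max_i\operatorname{dist}_\infty(x,Q_i),\qquad \Lambda_k=\log_2(10N)+5\delta k. \tag{7}$$

The CFP is consistent exactly when $\delta=0$, and then $\Lambda_k=\Lambda$. We first show that the progress made by the projections pays for the growth of the weights.

**Lemma 4** *Let $\hat v,d\in\mathbb R$, $|a|\le1$ and $\theta=\max\{1+d^2/4,|\hat v|/2\}$. Then*

$$\theta\left(3+(\hat v/\theta-a)^2\right)\le 3+(\hat v-a)^2+d^2 .$$

**Proof.** Expanding the squares gives

$$\theta\left(3+(\hat v/\theta-a)^2\right)-\left(3+(\hat v-a)^2\right)=(\theta-1)\left(3+a^2-\hat v^2/\theta\right).$$

If $\theta=1+d^2/4$, this is at most $4(\theta-1)=d^2$. Otherwise $\theta=|\hat v|/2\ge1$, so $\hat v^2/\theta=2|\hat v|\ge4$ and the expression is nonpositive. ■

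**Lemma 5** *After iteration $k$, every active pair satisfies $\log_2w_{ij}\le\Lambda_k-2$.*

**Proof.** Choose $x^*\in B$ and $c^i\in Q_i$ with $\|c^i-x^*\|_\infty\le\delta$ for all $i$. Consider

$$\Phi=\sum_{(i,j)\text{ active}}w_{ij}\left(3+(v_{ij}-x_j^*)^2\right).$$

Initially $\Phi=0$, and each activation of a pair adds at most $7$.

Fix an iteration and consider the state after step (b). For one active pair, dropping indices, we have $r=2x-v$, $y=x+d$ and $\hat v=v+d$. Direct expansion gives

$$(v-x^*)^2-(\hat v-x^*)^2-d^2=2(v-x)(x-x^*)+2(r-y)(y-c)+2(r-y)(c-x^*). \tag{8}$$

Multiply (8) by $w_{ij}$ and sum over the active pairs. For fixed $j$, the first terms on the right have a nonnegative sum. Indeed, newly active pairs contribute zero, and $x_j^k$ is the projection onto $[-1,1]$ of the weighted mean of the other $v_{ij}$. For fixed $i$, the second terms have a nonnegative sum by (2), because $c^i\in Q_i\subseteq C_i^k$. The third term in (8) is at least $-10\delta$, because $|r-y|\le5$. Hence

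$$\sum w_{ij}\left((\hat v_{ij}-x_j^*)^2+(d_j^{i,k})^2\right)\le\sum w_{ij}(v_{ij}-x_j^*)^2+10\delta\sum w_{ij}.$$

By Lemma 4 and $\sum w_{ij}\le\Phi/3$, steps (c) and (d) multiply $\Phi$ by at most $1+10\delta/3\le2^{5\delta}$. After iteration $k$ we therefore have $3w_{ij}\le\Phi\le7N\,2^{5\delta k}$. The claim follows from $7/3\le10/4$. ■

The next lemma takes the place of Fejér monotonicity. It controls every component of every constraint's corrections separately.

**Lemma 6** *For all $i,j$ and $k\ge1$,*

$$\sum_{s=1}^k(d_j^{i,s})^2\le4\Lambda_k \tag{9}$$

*and*

$$\|z^{i,k}-\bar x^k\|_\infty\le\frac{4\Lambda_k}{k+1}. \tag{10}$$

**Proof.** Fix $(i,j)$. Before the pair becomes active, $d_j^{i,s}=0$. From then on, let $\theta_s$ be its factor (5) in iteration $s$, and let $v_s$ and $v_{s+1}$ be the values of $v_{ij}$ before and after step (d). Since $\theta-1\le\log_2\theta$ on $[1,2]$, Lemma 5 gives

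$$\sum_{s\le k}(\theta_s-1)\le\Lambda_k-2 .$$

Now (9) follows from $(d_j^{i,s})^2\le4(\theta_s-1)$.

Step (d) also gives $d_j^{i,s}=v_{s+1}-v_s+(\theta_s-1)v_{s+1}$. Telescoping and using (6), we obtain

$$\left|\sum_{s=l}^kd_j^{i,s}\right|\le4+2(\Lambda_k-2)=2\Lambda_k\qquad(1\le l\le k).$$

The choice of $\gamma_k$ yields

$$z^{i,k}-\bar x^k=\frac{2}{k(k+1)}\sum_{s=1}^ks\,d^{i,s}=\frac{2}{k(k+1)}\sum_{l=1}^k\sum_{s=l}^kd^{i,s}, \tag{11}$$

and (10) follows. ■

**Theorem 7** *Under (C1)–(C2), if constraint $i$ is treated by exact projections, then for all $k\ge1$,*

$$\operatorname{dist}_\infty(\bar x^k,Q_i)\le\frac{4\log_2(10N)}{k+1}+20\delta .$$

**Proof.** The point $z^{i,k}$ is a convex combination of $y^{i,1},\dots,y^{i,k}\in Q_i$, so it belongs to $Q_i$. Apply (10). ■

Thus, with exact projections on an inconsistent problem, the largest distance is asymptotically within a factor $20$ of the least possible one. We turn to subgradient projections.

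**Definition 8** *Let $\|\cdot\|$ be a seminorm, $0\le\nu\le1$ and $M\ge0$. A convex function $f$ is $(\nu,M)$-smooth in $\|\cdot\|$ if*

$$f(y)\le f(u)+\langle t,y-u\rangle+M\|y-u\|^{1+\nu}$$

*for all $u,y\in B$ and $t\in\partial f(u)$.*

Nondifferentiable functions are included. A convex function that is $1$-Lipschitz on $\mathbb R^n$ in $\|\cdot\|$ is $(0,2)$-smooth.

**Lemma 9** *If constraint $i$ is treated by subgradients and $f_i$ is $(\nu,M)$-smooth in $\|\cdot\|$, then*

$$f_i(z^{i,k})\le\frac{4M}{k^{\nu}}\cdot\frac1k\sum_{s=1}^k\|d^{i,s}\|^{1+\nu}. \tag{12}$$

**Proof.** Drop the index $i$, and let $\ell$ be the affine function in (4) in iteration $s$. Since $\ell\le f$ and $\ell(y^s)\le0$, we have $\ell(z^s)\le(1-\gamma_s)f(z^{s-1})$. Also $z^s-u=\gamma_sd^s$. Therefore

$$f(z^s)\le(1-\gamma_s)f(z^{s-1})+M\gamma_s^{1+\nu}\|d^s\|^{1+\nu}.$$

Multiplication by $s(s+1)$ gives

$$s(s+1)f(z^s)\le(s-1)s\,f(z^{s-1})+4Ms^{1-\nu}\|d^s\|^{1+\nu}.$$

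Sum over $s\le k$ and use $s^{1-\nu}\le k^{1-\nu}$. ■

Inequality (9) bounds the sum in (12) for every diagonal seminorm $\|\cdot\|_G$. The next lemma shows that it does so for many more. It combines known facts, and we include the proof, whose second half is Pisier's argument [20].

We use Grothendieck's inequality in the following form [13]. If $|\sum_{l,j}b_{lj}\xi_l\eta_j|\le1$ whenever all $|\xi_l|,|\eta_j|\le1$, then $\sum_{l,j}b_{lj}\langle X_l,Y_j\rangle\le2$ for all $X_l,Y_j$ in the unit ball of a real Hilbert space.

**Lemma 10** *Let $\|h\|=\|Ah\|_q$, where $A$ is a real matrix and $1\le q<\infty$. Assume that $\|h\|\le1$ on $B$, and put $p=\max\{q,2\}$. Then there is a probability vector $\mu\in\mathbb R^n$ such that*

$$\|h\|^p\le p\,2^p\sum_{j=1}^n\mu_jh_j^2\quad\text{for all }h\in B. \tag{13}$$

**Proof.** Call a finite family $(h^s)$ *admissible* if $\sum_s(h_j^s)^2\le1$ for every $j$. Let $\pi$ be the supremum of $(\sum_s\|h^s\|^p)^{1/p}$ over admissible families.

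We first show that $\pi\le2$. For an admissible family, put $Y_j=(h_j^s)_s$ and

$$\rho_l=\Big\|\sum_ja_{lj}Y_j\Big\|_2=\Big(\sum_s(Ah^s)_l^2\Big)^{1/2}.$$

Let $\beta\ge0$ lie in the unit ball of the norm dual to $\|\cdot\|_q$. By Hölder's inequality, the matrix $(\beta_la_{lj})$ satisfies the hypothesis of Grothendieck's inequality. Taking $X_l$ in the direction of $\sum_ja_{lj}Y_j$ gives $\sum_l\beta_l\rho_l\le2$. Hence $\|\rho\|_q\le2$. Moreover,

$$\Big(\sum_s\|Ah^s\|_q^p\Big)^{1/p}\le\|\rho\|_q .$$

For $q\ge2$ this holds because $\|\cdot\|_q\le\|\cdot\|_2$. For $q<2$ it is the triangle inequality in $\ell_{2/q}$. Thus $\pi\le2$.

If $\pi=0$ there is nothing more to prove. Otherwise fix $\eta>0$ and take an admissible family $(h^s)$ whose value is at least $(1-\eta)\pi$. By the Hahn–Banach theorem there are vectors $\xi^s$ with

$$\sum_s\langle\xi^s,h^s\rangle\ge(1-\eta)\pi,\qquad \sum_s\langle\xi^s,g^s\rangle\le\Big(\sum_s\|g^s\|^p\Big)^{1/p}\ \text{ for all }(g^s).$$

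Put $\mu_j=\pi^{-1}\sum_s\xi_j^sh_j^s$, so that $\sum_j\mu_j\ge1-\eta$. For $\phi\in B$, the component-wise products $\phi\circ h^s$ form an admissible family. Hence $\langle\mu,\phi\rangle\le1$, which shows that $\|\mu\|_1\le1$.

Given $h\in B$, take $\phi_j=(1-h_j^2)^{1/2}$. The family $(\phi\circ h^s)$ remains admissible when $h$ is appended to it. Consequently,

$$\sum_j\mu_j(1-h_j^2)^{1/2}\le\left(1-\frac{\|h\|^p}{\pi^p}\right)^{1/p}\le1-\frac{\|h\|^p}{p\,\pi^p}.$$

Any cluster point of $\mu$ as $\eta\to0$ is a probability vector satisfying this inequality for all $h\in B$. Since $(1-h_j^2)^{1/2}\ge1-h_j^2$, it satisfies (13). ■

We can now prove the main estimate.

**Theorem 11** *Under (C1)–(C2), let constraint $i$ be treated by subgradients. Suppose that $f_i$ is $(\nu,M)$-smooth in $\|h\|=\|Ah\|_q$, where $1\le q\le\infty$ and $\|h\|\le1$ on $B$. Let $L$ be a Lipschitz constant of $f_i$ on $B$ in the maximum norm, and put $p=\max\{q,2\}$. Then, for all $k\ge1$,*

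$$f_i(\bar x^k)\le\frac{144M}{k^\nu}\left(\frac{\Lambda_k}{k}\right)^{(1+\nu)/p}+\frac{4L\Lambda_k}{k+1}. \tag{14}$$

**Proof.** Let $q<\infty$. Applying (13) to $d^{i,s}/2\in B$ and summing with the help of (9), we get

$$\sum_{s=1}^k\|d^{i,s}\|^p\le p\,4^p\Lambda_k\le6^p\Lambda_k,$$

because $p^{1/p}<3/2$. Since $1+\nu\le p$, the power mean inequality yields

$$\frac1k\sum_{s=1}^k\|d^{i,s}\|^{1+\nu}\le36\left(\frac{\Lambda_k}{k}\right)^{(1+\nu)/p}.$$

For $q=\infty$ the same bound follows from $\|d^{i,s}\|\le2$. Insert it in (12), and use (10) to pass from $z^{i,k}$ to $\bar x^k$. ■

Since $\Lambda\ge1$, this proves statement (ii) of the Introduction. Every $f_i$ satisfies the hypotheses with $q=2$, $\nu=0$ and some $M$. In the consistent case, therefore, all cluster points of $\{\bar x^k\}$ solve the CFP.

Three consistent cases illustrate (14). In each, we count the iterations needed for $f_i(\bar x^k)\le\varepsilon$, where $0<\varepsilon\le1$.

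- If $f_i$ depends on $r$ variables and its subgradients have Euclidean length at most one, then $O(r\Lambda/\varepsilon^2)$ iterations suffice. It does not matter how many constraints share a variable.
- If $f_i(x)=\varphi(Ax)$, where $\varphi$ is convex and $1$-Lipschitz in $\ell_q$, $1\le q\le2$, and $\|Ax\|_q\le1$ on $B$, then $O(\Lambda/\varepsilon^2)$ iterations suffice. The matrix $A$ may be dense and unknown.
- If $\|\nabla f_i(x)\|_1\le1$ and $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le\|x-y\|_\infty$ on $B$, then $O(\Lambda/\varepsilon)$ iterations suffice.

## 5 Optimality of the rates

We first compare Algorithm 3 with methods that face one constraint only, know its seminorm, and may do unlimited computation.

**Definition 12** *For a seminorm $\|\cdot\|$ on $\mathbb R^n$, let $\mathcal F$ be the class of convex functions that are $1$-Lipschitz in $\|\cdot\|$ on $\mathbb R^n$ and satisfy $\min_Bf\le0$. Consider deterministic methods that make at most $k-1$ calls to an oracle returning a value and an arbitrary subgradient. Let $E_k$ be the infimum of the numbers $\varepsilon$ for which some such method always returns $x\in B$ with $f(x)\le\varepsilon$, for every $f\in\mathcal F$.*

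Put $\Gamma=\{t\mid\langle t,h\rangle\le\|h\|\text{ for all }h\}$. This set is compact and symmetric, and $\|h\|=\max_{t\in\Gamma}\langle t,h\rangle$. The following is the resisting oracle argument of Nemirovski and Yudin [17].

**Lemma 13** *If $t^1,\dots,t^K\in\Gamma$ satisfy $\|\sum_sa_st^s\|_1\ge\tau\sum_s|a_s|$ for all real $a_s$, then $E_K\ge\tau$.*

**Proof.** Let $u^1,\dots,u^{K-1}$ be the queries of a method and $u^K$ its output. Given $u^s$, choose among the unused vectors one that maximizes $|\langle t,u^s\rangle|$. Change its sign if necessary to make the inner product nonnegative, and call the result $\tilde t^s$. Answer the query according to

$$\varphi_s(x)=\tau+\max_{l\le s}\langle\tilde t^l,x\rangle .$$

The answers are valid for $f=\varphi_K$, because $\varphi_s\le f$ with equality at $u^s$. Clearly $f(u^K)\ge\tau$. By the minimax theorem,

$$\min_Bf=\tau-\min\Big\{\Big\|\sum_sa_s\tilde t^s\Big\|_1\ \Big|\ a\ge0,\ \sum_sa_s=1\Big\}\le0 .$$

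Hence $f\in\mathcal F$. ■

Below, $\epsilon_1,\epsilon_2,\dots$ are independent uniform random signs.

**Theorem 14** [16, Theorem 4.3 of the preprint] *There is an absolute constant $c_0>0$ with the following property. Let $e_1,\dots,e_k$ lie in the unit ball of a real Banach space $X$, with $\mathbb E\|\sum_s\epsilon_se_s\|_X\ge\beta k>0$. Then there are $J\subseteq\{1,\dots,k\}$ and $\tau\in[c_0\beta,1]$ such that*

$$\tau\sqrt{|J|/k}\;\ln^{2.1}(2/\tau)\ge c_0\beta$$

*and $\|\sum_{s\in J}a_se_s\|_X\ge\tau\sum_{s\in J}|a_s|$ for all real $a_s$.*

**Theorem 15** *There is an absolute constant $c$ such that, under (C1)–(C2), the following holds for every seminorm. If $f_i\in\mathcal F$ is treated by subgradients, then for all $k\ge1$,*

$$f_i(\bar x^k)\le c\sqrt{\Lambda_k}\,\ln^{2.1}(2k)\,\max_{1\le l\le k}E_l\sqrt{l/k}. \tag{15}$$

*In particular, if $0\le\alpha\le1/2$ and $E_l\le Ml^{-\alpha}$ for all $l\ge1$, then*

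$$f_i(\bar x^k)\le c\sqrt{\Lambda_k}\,\ln^{2.1}(2k)\,Mk^{-\alpha}.$$

**Proof.** Write $d^s=d^{i,s}$, let $E$ be the maximum in (15), and let $c_1,c_2$ denote absolute constants. Since $f_i$ is $(0,2)$-smooth, (11) and (12) give

$$f_i(\bar x^k)\le f_i(z^{i,k})+\|z^{i,k}-\bar x^k\|\le\frac{10}{k}\sum_{s=1}^k\|d^s\|. \tag{16}$$

Choose $t^s\in\Gamma$ with $\langle t^s,d^s\rangle=\|d^s\|$. The Cauchy–Schwarz inequality in each component, (9), and Khintchine's inequality yield

$$\sum_{s=1}^k\|d^s\|\le2\sqrt{\Lambda_k}\sum_{j=1}^n\Big(\sum_{s=1}^k(t_j^s)^2\Big)^{1/2}\le c_1\sqrt{\Lambda_k}\;\mathbb E\Big\|\sum_{s=1}^k\epsilon_st^s\Big\|_1. \tag{17}$$

Let $R=\max_{t\in\Gamma}\|t\|_1$. We may assume $R>0$ and write the expectation in (17) as $R\beta k$. It remains to prove

$$R\beta\le c_2E\ln^{2.1}(2k). \tag{18}$$

Lemma 13 with $K=1$ gives $R\le E_1$. If $\beta\le k^{-1/2}$, then $R\beta\le E$ and (18) holds.

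Otherwise apply Theorem 14 to the vectors $t^s/R$ in $\ell_1^n$. Lemma 13 gives $R\tau\le E_{|J|}$, so

$$c_0R\beta\le E_{|J|}\sqrt{|J|/k}\;\ln^{2.1}(2/\tau)\le E\ln^{2.1}(2/\tau).$$

Since $\tau\ge c_0k^{-1/2}$, we obtain (18) again. Combining (16)–(18) proves (15). Finally, $l^{1/2-\alpha}\le k^{1/2-\alpha}$ for $l\le k$ and $\alpha\le1/2$, which gives the last assertion. ■

**Remark 16** For $2\le q\le\infty$, the exponent $\alpha=\nu+(1+\nu)/q$ in the first term of (14) cannot be increased, even for one constraint. Take $n=k$ and $A=n^{-1/q}I$. For $\nu=0$, Lemma 13 applied to the rows of $A$ gives $E_k\ge k^{-1/q}$. For $\nu>0$, Guzmán and Nemirovski [10, Proposition 2 and Corollary 1] prove a lower bound of order $\min\{q,\ln n\}^{-\nu}k^{-\alpha}$ for minimization over an $\ell_q$-ball. Their hard functions reach a level fixed in advance at a vertex of the inscribed cube, and exceed it by this amount at the output of the method. Subtracting that level gives a CFP of the form (1).

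We next consider the term $\Lambda/k$, which comes from the coupling between constraints. Call a deterministic method *$k$-local* if component $j$ of its output is determined by the sparsity pattern and by the constraints that can be reached from $j$ along a chain of at most $k$ constraints. The first constraint of a chain involves $x_j$, and consecutive ones share a variable. For linear systems, induction on $k$ shows that the computation of $\bar x^k$ is $k$-local. The proof below uses graphs of large girth, as in [8].

**Theorem 17** *Let $g\ge3$ and $g\le k\le2^g$ be integers. There is a sparsity pattern with at most three variables per constraint and $N\le9\cdot2^gk$ entries that has the following property. For every $k$-local method, some system of linear inequalities with this pattern and coefficients $\pm1$ is consistent in $B$, but the output violates one of its inequalities by at least*

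$$\frac{g}{7k}\ge\frac{\log_2(10N)}{30k}.$$

**Proof.** By the theorem of Erdős and Sachs [7], there is a cubic graph of girth at least $g$ with $h\le2^{g+1}$ vertices. Replace each edge by a path of length

$$\ell=\lceil(2k+4)/g\rceil\le13k/(3g).$$

The new graph has girth at least $2k+4$ and at most $3h\ell/2$ vertices. Orient its edges arbitrarily and attach a flow variable to each. For a vertex $a$, let $\operatorname{out}_a(x)$ be the net outflow and put

$$f_a(x)=\deg(a)-2-\operatorname{out}_a(x).$$

This pattern has $N=3h\ell\le9\cdot2^gk$ entries.

Form the system $\Sigma_a$ by keeping $f_b\le0$ for the vertices $b$ within distance $k$ of $a$. For all other $b$, use $-3-\operatorname{out}_b(x)\le0$, which holds throughout $B$. The ball of radius $k+1$ about $a$ induces a tree. Sending one unit along each edge of this tree away from $a$, and zero along the other edges, solves $\Sigma_a$ in $B$.

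If $e$ joins $a$ and $b$, then $\Sigma_a$ and $\Sigma_b$ agree on all constraints reachable from $e$ by chains of length at most $k$. A $k$-local method therefore outputs the same value $x_e$ on both systems. These values define a vector $x$.

Net outflows sum to zero, so $\sum_af_a(x)=h$. Hence some vertex $a$ has

$$f_a(x)\ge\frac{2}{3\ell}\ge\frac{g}{7k}.$$

The output on $\Sigma_a$ agrees with $x$ on the edges at $a$, so it has the same violation. Finally, $\log_2(10N)\le\log_290+2g\le4.2g$. ■

Finally, we show that no choice of weights in the original scheme gives comparable bounds. The iteration of [21] has the form

$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^mG_i^k(\Omega_i^k-x^k),\qquad\sum_{i=1}^mG_i^k\le I,\quad 0\le\lambda_k\le1, \tag{19}$$

with nonnegative diagonal matrices $G_i^k$. If $f_i(x^k)\le0$, then $\Omega_i^k=x^k$. Otherwise $G_i^k$ has the support of the chosen subgradient, and $\Omega_i^k$ is the generalized oblique projection of $x^k$ onto the subgradient half-space with respect to $G_i^k$.

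**Proposition 18** *Attach a variable to each of the $n=2^D-1$ vertices of a complete binary tree. Consider the consistent system*

$$1-x_{\mathrm{root}}\le0,\qquad x_{\mathrm{parent}(a)}-x_a\le0\quad(a\ne\mathrm{root}).$$

*Started at $x^0=0$, iteration (19) needs at least $n/2$ steps to reduce all violations to $1/(2D)$, for any choice of its weights and relaxation parameters. Algorithm 3 needs at most $16D(D+5)$ iterations.*

**Proof.** Each projection leaves the point unchanged, sets the root component to one, or replaces two components by a common weighted mean. Each component of $x^{k+1}$ is a convex combination of the corresponding components of $x^k$ and the $\Omega_i^k$. Hence all iterates lie in $[0,1]^n$.

The vector $G_i^k(\Omega_i^k-x^k)$ is a multiple of $\nabla f_i$. Its components therefore sum to zero, except for the root constraint, where they sum to at most one. Thus $\sum_ax_a^k\le k$. If all violations are at most $1/(2D)$, then every component is at least $1/2$, so $k\ge n/2$.

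For Algorithm 3 with subgradients, apply Theorem 11 with $M=0$, $L=2$, $\delta=0$ and $N=2n$. With exact projections, apply Theorem 7. In both cases all violations are at most $8(D+5)/k$. ■

## References

[1] P. Brucker, An $O(n)$ algorithm for quadratic knapsack problems, *Operations Research Letters* **3** (1984), 163–166.

[2] Y. Censor and T. Elfving, Iterative algorithms with seminorm-induced oblique projections, *Abstract and Applied Analysis* (2003), 387–406.

[3] Y. Censor, T. Elfving, G.T. Herman and T. Nikazad, On diagonally relaxed orthogonal projection methods, *SIAM Journal on Scientific Computing* **30** (2008), 473–504.

[4] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27** (2001), 777–808.

[5] Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

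[6] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *Journal of Machine Learning Research* **12** (2011), 2121–2159.

[7] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12** (1963), 251–257.

[8] P. Floréen, P. Kaski, T. Musto and J. Suomela, Approximating max-min linear programs with local algorithms, in: *Proceedings of IPDPS*, 2008.

[9] S. Gravel and V. Elser, Divide and concur: A general approach to constraint satisfaction, *Physical Review E* **78** (2008), 036706.

[10] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity* **31** (2015), 1–14. Numbering as in arXiv:1307.5001.

[11] A. Jambulapati and K. Tian, Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627.

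[12] L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.

[13] J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, *Advances in Mathematics* **31** (1979), 16–30.

[14] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Mathematical Programming* **149** (2015), 1–45.

[15] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis* **16** (1979), 964–979.

[16] S. Mendelson and R. Vershynin, Entropy, dimension and the Elton–Pajor theorem, arXiv:math/0201048. A sharper form appears in: Entropy and the combinatorial dimension, *Inventiones Mathematicae* **152** (2003), 37–55.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

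[18] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Mathematical Programming* **152** (2015), 381–404.

[19] G. Pierra, Decomposition through formalization in a product space, *Mathematical Programming* **28** (1984), 96–115.

[20] G. Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations, *Mathematische Annalen* **276** (1986), 105–136.

[21] A. Segal and Y. Censor, Seminorm-induced oblique projections for sparse nonlinear convex feasibility problems, manuscript, December 2008, revised March 2009.

[22] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in: *Proceedings of STOC*, 2017, pp. 452–460.

[23] K. Sridharan, *Learning from an Optimization Viewpoint*, Ph.D. thesis, Toyota Technological Institute at Chicago.

[24] M. Streeter and H.B. McMahan, Less regret via online conditioning, arXiv:1002.4862.
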